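\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\spr}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\LO}{\mathcal{O}}
\newcommand{\B}[1]{\mathcal{B}_{#1}(x_0)}
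\newcommand{\eps}{\varepsilon}
\newcommand{\yd}{y^\delta}
\newcommand{\xh}{\hat{x}}
\newcommand{\xb}{\bar{x}}
\newcommand{\Phid}{\Phi^\delta}
\newcommand{\Phiz}{\Phi^0}
\newcommand{\Hs}{\textup{(H$_s$)}}
\newcommand{\An}{\textup{(A)}}
\newcommand{\Pd}{\textup{(P$_d$)}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Discrepancy Levels for Nesterov's Method When Only the Noise-Free Residual Functional Is Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how far the residual of a nonlinear ill-posed problem can be reduced from data with noise level $\delta$, if the residual functional is locally convex for exact data only. The answer depends on the smoothness of the forward operator. It is $\delta^{s/(s+1)}$ for H\"older smoothness $s\geq1$, it is $\delta\ln^2(1/\delta)/\ln\ln(1/\delta)$ for analytic operators, and it is $\delta\,d^2/\ln d$ for polynomial operators of degree $d$. Nesterov's accelerated gradient method reaches every level $\theta$ above a constant multiple of these values in $\LO(1/\theta)$ steps. Below a smaller multiple, no deterministic method using the operator and its derivative admits any bound on the number of steps. In particular, the discrepancy principle may never stop the iteration, even for an analytic operator. For polynomial operators it does stop for a sufficiently large discrepancy parameter, after $o(1/\delta)$ steps, and the resulting convergence is strong.

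\medskip
\noindent\textbf{AMS:} 65J15, 65J20, 65J22, 41A17
\end{abstract}

\section{Introduction}

Let $F:\D(F)\subset\X\to\Y$ be a continuously Fr\'echet differentiable map between real Hilbert spaces. We want to recover a solution of
\begin{equation}\label{problem}
F(x)=y
\end{equation}
from data $\yd$ with $\norm{y-\yd}\leq\delta$. Gradient methods do so by decreasing the residual functional
\begin{equation*}
\Phid(x):=\tfrac12\norm{F(x)-\yd}^2 \,,
\end{equation*}
whose noise-free version we denote by $\Phiz$. For an ill-posed problem, the iteration has to be terminated early. The usual way is to fix a level $\theta>0$ and to stop at
\begin{equation}\label{stop}
k_*:=\inf\left\{k\geq0 \,:\, \norm{F(x_k^\delta)-\yd}\leq\theta\right\} \,.
\end{equation}
The choice $\theta=\tau\delta$ is the \emph{discrepancy principle}. For Landweber iteration, it was justified in \cite{HNS} under the \emph{tangential cone condition}
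\begin{equation}\label{tcc}
\norm{F(\tilde x)-F(x)-F'(x)(\tilde x-x)}\leq c_{\rm tc}\norm{F(\tilde x)-F(x)} \,,\qquad c_{\rm tc}<\tfrac12 \,.
\end{equation}

Hubmer and Ramlau \cite{HR} replaced \eqref{tcc} by local convexity and studied the following form of \emph{Nesterov's method} \cite{Nesterov}:
\begin{equation}\label{Nesterov}
\begin{split}
z_k^\delta&=x_k^\delta+\tfrac{k-1}{k+\alpha-1}(x_k^\delta-x_{k-1}^\delta) \,,\\
x_{k+1}^\delta&=\Pi\left(z_k^\delta-\omega\nabla\Phid(z_k^\delta)\right) \,,\qquad x_0^\delta=x_{-1}^\delta=x_0 \,.
\end{split}
\end{equation}
Here $\Pi$ is the metric projection onto the closed ball $\B{2\rho}$ of radius $2\rho$ around $x_0$. They proved weak subsequential convergence in two situations. If all the functionals $\Phid$ are locally convex, the discrepancy principle can be used. If only $\Phiz$ is locally convex, they stop as soon as
\begin{equation}\label{HRrule}
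\norm{F(x_k^\delta)-\yd}^2\leq\frac{2(k+\alpha-1)^2}{k(\alpha-3)}(c_1\delta+c_2\delta^2)+\tau^2\delta^2 \,,
\end{equation}
with certain constants $c_1,c_2$. This level is of order $\sqrt{k\delta}$. Together with their residual bound $\LO(1/k+\delta)$, it guarantees a final residual of order $\delta^{1/3}$ only.

Convexity of $\Phid$ is a condition on the unknown noise, and it fails in simple examples where $\Phiz$ is convex (see Section~\ref{sect_ex}). It is therefore natural to ask whether the gap between $\delta$ and $\delta^{1/3}$ is real:
\begin{quote}
\emph{If only $\Phiz$ is locally convex, what is the smallest level $\theta$ that the iteration is certain to reach?}
\end{quote}
We show that the answer is the following \emph{critical level}:
\begin{equation}\label{level}
\lambda(\delta):=
\begin{cases}
\delta^{s/(s+1)} \,, & F \text{ of H\"older smoothness } s\geq1 \,,\\[4pt]
\delta\,\dfrac{\ln^2(1/\delta)}{\ln\ln(1/\delta)} \,, & F \text{ analytic} \,,\\[10pt]
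\delta\,\dfrac{d^2}{\ln d} \,, & F \text{ polynomial of degree at most } d \,,\ d\geq2 \,.
\end{cases}
\end{equation}
For $\theta\geq\tau_0\lambda(\delta)$, the unmodified iteration \eqref{Nesterov} stops after $\LO(1/\theta)$ steps (Theorem~\ref{thm_main}). All three orders are sharp, including the logarithms. For smaller levels, there is a fixed compact operator for which the iteration never stops along a sequence of noise levels tending to zero (Theorem~\ref{thm_fixed}). No other deterministic method based on $F$ and $F'$ does better in the worst case (Theorem~\ref{thm_all}). For polynomial operators, where $\lambda$ is linear in $\delta$, we also prove strong convergence under the discrepancy principle (Theorem~\ref{thm_poly}).

Let us relate this to other work. The discrepancy principle for Nesterov's method was analysed for linear operators in \cite{Neubauer,Kindermann21}, and under \eqref{tcc} with modified momentum parameters in \cite{HR17}. Kindermann \cite{Kindermann17} treated gradient descent under conditions which include convexity of $\Phiz$, using an a priori stopping rule. One may also regard $\nabla\Phid$ as an inexact gradient of $\Phiz$. The theory of such methods \cite{dAspremont,DGN} then gives $\Phiz=\LO(\delta)$, i.e., the level $\delta^{1/2}$, which is the case $s=1$ of \eqref{level}. To get below it, we use that the gradient error has the form $F'(x)^*(y-\yd)$, and that convexity and smoothness together limit the derivative of $F$ in the direction of a solution. As for strong convergence, Nesterov's method can fail to have it for general convex functionals, even with exact data \cite{BT}. Positive results cover quadratic functionals \cite{BBGM} and, in continuous time, even functionals \cite{ACPR}.

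\section{Convergence Analysis I}\label{sect_I}

In this section, we show that \eqref{Nesterov} reaches the critical level up to a constant factor. Our basic hypothesis is essentially \cite[Assumption~2.1]{HR}. We state the bound on $F'$ explicitly and do not need weak closedness of $F$.

\begin{assumption}\label{ass_main}
Let $\rho>0$, $M\geq1$ and $\B{6\rho}\subset\D(F)$.
\begin{enumerate}
\item On $\B{6\rho}$, the derivative $F'$ is continuous and $\norm{F'(x)}\leq M$.
\item There is an $x_*\in\B{\rho}$ with $F(x_*)=y$.
\item There holds $\norm{y-\yd}\leq\delta\leq1/16$.
\item On $\B{6\rho}$, the functional $\Phiz$ is convex and $\nabla\Phiz$ is $L$-Lipschitz.
\item The parameters satisfy $\alpha>3$ and $0<\omega<1/L$.
\end{enumerate}
\end{assumption}

The three lines of \eqref{level} correspond to the three cases of the following

\begin{assumption}\label{ass_smooth}
One of the following conditions holds on $\B{6\rho}$.
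\begin{itemize}
\item[\Hs] Either $s=1$, in which case nothing more is required, or $s=l+\mu$ with an integer $l\geq1$ and $0<\mu\leq1$. In the latter case, $\norm{F^{(j)}(x)}\leq M$ for $1\leq j\leq l$, and $F^{(l)}$ is H\"older continuous with exponent $\mu$ and constant $M$.
\item[\An] There holds $\norm{F^{(j)}(x)}\leq M^j j!$ for all $j\geq1$.
\item[\Pd] $F$ is a continuous polynomial of degree at most $d$, where $d\geq2$, and $\norm{F''(x)}\leq2M^2$.
\end{itemize}
\end{assumption}

Both assumptions are in force in Sections~\ref{sect_I} and~\ref{sect_II}. A \emph{constant} may depend on $\alpha,\omega,L,\rho,M$ and $s$, but not on $d$, on the data, or on $F$ in any other way. We set
\begin{equation*}
\Sol:=\{x\in\B{2\rho}: F(x)=y\} \,,\qquad
\kappa:=\frac{\alpha-3}{\alpha-1} \,,\qquad
\gamma:=\frac12\Big(\frac1\omega-L\Big) \,,\qquad H:=2M^2 \,.
\end{equation*}
Let $q:=\min\{s,2\}$ in case \Hs\ and $q:=2$ otherwise. Then
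\begin{equation}\label{taylor}
\norm{F(v)-F(z)-F'(z)(v-z)}\leq H\norm{v-z}^q \,,\qquad v,z\in\B{6\rho} \,.
\end{equation}
Moreover,
\begin{equation}\label{level_ineq}
\delta\leq\lambda(\delta) \qquad\text{and}\qquad \delta\leq\lambda(\delta)^{3-q} \,,
\end{equation}
where for $q=s<2$ we use $s(3-s)\leq s+1$. Note also that $x_k^\delta\in\B{2\rho}$, so that $\norm{z_k^\delta-x_k^\delta}\leq4\rho$ and $z_k^\delta\in\B{6\rho}$.

We need three classical inequalities \cite[Chapter~5]{BE}. If $p$ is a polynomial of degree at most $n$ with $\norm{p}\leq1$ on $[u,v]$, then the inequalities of Markov and Bernstein state that
\begin{equation}\label{markov}
\norm{p'(t)}\leq\frac{2n^2}{v-u} \quad (u\leq t\leq v) \,,\qquad
\norm{p'(t)}\leq\frac{n}{\sqrt{(t-u)(v-t)}} \quad (u<t<v) \,.
\end{equation}
If $[u,v]=[0,1]$ and $T_n$ denotes the Chebyshev polynomial, then also
\begin{equation}\label{cheb}
\max\{\norm{p(-h)},\norm{p(1+h)}\}\leq T_n(1+2h)\leq e^{2n\sqrt h} \,,\qquad h\geq0 \,.
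\end{equation}
Taking inner products with unit vectors extends these facts from real polynomials to polynomials with values in a Hilbert space. Our first observation is that Markov's inequality improves by a logarithm if $\norm{p}^2$ varies slowly.

\begin{lemma}\label{lem_markov}
Let $g$ be a $\Y$-valued polynomial of degree at most $d$, where $d\geq2$, and let $\phi:=\norm{g}^2$. If $b\geq0$ is such that $\phi\leq b^2$ and $\abs{\phi'}\leq b^2$ on $[0,1]$, then
\begin{equation*}
\norm{g'(1)}\leq\frac{5d^2}{\ln d}\,b \,.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\sqrt h:=\ln d/(4d)$. By \eqref{cheb}, we have $\abs{\phi'}\leq b^2e^{4d\sqrt h}=b^2d$ on $[1,1+h]$. Since $hd=\ln^2d/(16d)\leq1/16$, it follows that $\norm{g}\leq\frac54b$ on $[0,1+h]$. Bernstein's inequality on this interval gives $\norm{g'(1)}\leq\frac54bd/\sqrt h$, as claimed.
\end{proof}

Next, we bound the component of the gradient error in the direction of a solution. This is where the critical level enters.

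\begin{lemma}\label{lem_radial}
Let $\delta>0$, $\xh\in\Sol$, $z\in\B{6\rho}$ and $b:=(2\spr{\nabla\Phiz(z),z-\xh})^{1/2}$. Then $\norm{F(z)-y}\leq b$, and there is a constant $C_0$ such that
\begin{equation}\label{radial}
\delta\norm{F'(z)(z-\xh)}\leq C_0\,\lambda(\delta)\,(b+\lambda(\delta)) \,.
\end{equation}
In case \Pd, one can take $C_0=5$.
\end{lemma}
\begin{proof}
Let $g(t):=F(\xh+t(z-\xh))-y$, $\phi:=\norm{g}^2$ and $K:=8\rho M$, so that $\norm{g},\norm{g'}\leq K$ on $[0,1]$. The function $\phi$ is convex, with $\phi(0)=\phi'(0)=0$ and $\phi'(1)=b^2$. Hence
\begin{equation}\label{phi_bounds}
0\leq\phi'\leq b^2 \quad\text{and}\quad \phi\leq b^2 \qquad\text{on } [0,1] \,.
\end{equation}
This proves the first claim. It remains to estimate $\delta\norm{g'(1)}$, which in case \Pd\ is done by Lemma~\ref{lem_markov}.

Consider case \Hs. For $s=1$, we have $\delta\norm{g'(1)}\leq K\lambda(\delta)^2$. For $s>1$, let $h:=\delta^{1/(s+1)}$. The Taylor polynomial of $g$ of degree $l$ at $t=1$ differs from $g$ by at most $M(8\rho h)^s$ on $[1-h,1]$. Applying Markov's inequality to it, we get
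\begin{equation*}
\delta\norm{g'(1)}\leq2l^2\,\frac{\delta}{h}\,\big(b+M(8\rho)^sh^s\big) \,,
\end{equation*}
and \eqref{radial} follows from $\delta/h=h^s=\lambda(\delta)$.

In case \An, we have $\norm{g^{(j)}}\leq K^jj!$ on $[0,1]$ for $j\geq1$. Thus $g$ extends holomorphically to the complex $1/(2K)$-neighbourhood of $[0,1]$, where it is bounded by $K+1$. Its Chebyshev coefficients on $[0,1]$ therefore decay geometrically, with constants depending only on $K$ \cite[Theorem~8.1]{Trefethen}. Since $\abs{T_j'}\leq j^2$ on $[-1,1]$, there is a constant $C\geq1$ such that the partial sum $g_n$ of degree $n:=\lceil C\ln(1/\delta)\rceil$ satisfies
\begin{equation*}
\norm{g-g_n}+\norm{g'-g_n'}\leq\delta^2 \qquad\text{on } [0,1] \,.
\end{equation*}
By \eqref{phi_bounds}, Lemma~\ref{lem_markov} applies to $g_n$ with $b^2+4(K+1)\delta^2$ in place of $b^2$. Consequently,
\begin{equation*}
\delta\norm{g'(1)}\leq\delta^3+\frac{5\delta n^2}{\ln n}\big(b+2\sqrt{K+1}\,\delta\big) \,.
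\end{equation*}
As $\delta n^2/\ln n\leq(C+1)^2\lambda(\delta)$ and $\delta\leq\lambda(\delta)$, this yields \eqref{radial}.
\end{proof}

What we need from this estimate is an approximate version of quasar-convexity \cite{HSS}, which we record in the following

\begin{definition}
A level $\theta>0$ is \emph{admissible with margin} $\nu>0$ if there are $\eps,\beta\geq0$ with $\eps+\beta+\nu=\kappa/2$ such that
\begin{equation}\label{admissible}
\Phid(z)+\spr{\nabla\Phid(z),\xh-z}\leq\eps\,\Phid(z)+\beta\theta^2 \,,\qquad \xh\in\Sol \,,\ z\in\B{6\rho} \,.
\end{equation}
\end{definition}

\begin{proposition}\label{prop_adm}
For $\delta>0$, every $\theta\geq4(C_0+1)\kappa^{-1}\lambda(\delta)$ is admissible with margin $\kappa/8$.
\end{proposition}
\begin{proof}
Write $\lambda=\lambda(\delta)$ and $B:=b+\lambda$. By Lemma~\ref{lem_radial}, we have $\Phid(z)\leq B^2/2$ and
\begin{equation*}
\spr{\nabla\Phid(z),z-\xh}\geq\tfrac12b^2-C_0\lambda B\geq\tfrac12B^2-(C_0+1)\lambda B \,.
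\end{equation*}
With $\eps:=\kappa/4$, it follows that
\begin{equation*}
(1-\eps)\Phid(z)+\spr{\nabla\Phid(z),\xh-z}\leq-\frac\eps2B^2+(C_0+1)\lambda B\leq\frac{(C_0+1)^2\lambda^2}{2\eps}\leq\frac\kappa8\theta^2 \,. \qedhere
\end{equation*}
\end{proof}

We now turn to the iteration, and omit the superscript $\delta$ of the iterates where no confusion can arise. We use a variant of the energy from \cite{AP,HR}. Let
\begin{equation*}
t_k:=\frac{k+\alpha-1}{\alpha-1} \,,\qquad w_k:=x_k+t_k(z_k-x_k) \,,\qquad
\ell_k(v):=\Phid(z_k)+\spr{\nabla\Phid(z_k),v-z_k} \,,
\end{equation*}
and, for $u\in\B{2\rho}$,
\begin{equation*}
\E_k^\delta(u):=t_k(t_k-1)\Phid(x_k)+\frac1{2\omega}\norm{w_k-u}^2 \,.
\end{equation*}
Direct computation gives
\begin{equation}\label{identities}
1\leq t_k\leq k+1 \,,\qquad t_k^2-t_{k+1}(t_{k+1}-1)\geq\kappa t_k \,,\qquad w_{k+1}=x_k+t_k(x_{k+1}-x_k) \,.
\end{equation}
In particular, $z_k$ is a convex combination of $x_k$ and $w_k$, and $x_{k+1}$ is a convex combination of $x_k$ and $w_{k+1}$.

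\begin{lemma}\label{lem_energy}
Let $\delta\geq0$, $u\in\B{2\rho}$ and $\Delta_k:=t_k\norm{x_{k+1}-z_k}$. Then
\begin{equation}\label{energy}
\E_{k+1}^\delta(u)+\kappa t_k\Phid(x_{k+1})+\gamma\Delta_k^2
\leq\E_k^\delta(u)+t_k\ell_k(u)+H\delta\,t_k^{2-q}\big(\Delta_k^q+\norm{w_k-x_k}^q\big) \,.
\end{equation}
\end{lemma}
\begin{proof}
The difference $\Phid-\Phiz$ equals $\spr{F(\cdot),y-\yd}$ up to an additive term independent of the argument. Hence, Assumption~\ref{ass_main} and \eqref{taylor} give, for $v\in\B{6\rho}$,
\begin{equation}\label{twosided}
-H\delta\norm{v-z_k}^q\leq\Phid(v)-\ell_k(v)\leq\tfrac L2\norm{v-z_k}^2+H\delta\norm{v-z_k}^q \,.
\end{equation}
The point $x_{k+1}$ minimizes the strongly convex function $\ell_k+\frac1{2\omega}\norm{\cdot-z_k}^2$ over $\B{2\rho}$. Thus, for all $v\in\B{2\rho}$,
\begin{equation}\label{threepoint}
\ell_k(x_{k+1})+\frac{\norm{x_{k+1}-z_k}^2}{2\omega}+\frac{\norm{x_{k+1}-v}^2}{2\omega}\leq\ell_k(v)+\frac{\norm{z_k-v}^2}{2\omega} \,.
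\end{equation}
Choosing $v=x_k+(u-x_k)/t_k$ and multiplying by $t_k^2$, we obtain
\begin{equation*}
t_k^2\ell_k(x_{k+1})+\frac{\Delta_k^2}{2\omega}+\frac{\norm{w_{k+1}-u}^2}{2\omega}
\leq t_k(t_k-1)\ell_k(x_k)+t_k\ell_k(u)+\frac{\norm{w_k-u}^2}{2\omega} \,.
\end{equation*}
It remains to use the upper bound in \eqref{twosided} at $x_{k+1}$, the lower bound at $x_k$, and \eqref{identities}.
\end{proof}

The corresponding inequality in \cite{HR} has a noise term of size $k^2\delta$. In \eqref{energy}, the last term has size $k^{2-q}\delta$, and $t_k\ell_k(u)$ can be absorbed until the iteration stops. To make this precise, we fix an integer $k_0\geq1$ with $t_{k_0}\geq M^2/\gamma$ and set $C_1:=H\max\{20\omega,2/\gamma\}$.

\begin{proposition}\label{prop_stop}
Let $\theta$ be admissible with margin $\nu$. Let $\xh\in\Sol$, $m\geq k_0$, $R>0$, and
\begin{equation*}
N:=m+\lceil C_\nu R/\theta\rceil \,,\qquad C_\nu:=\sqrt{(\alpha-1)/(\nu\omega)} \,.
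\end{equation*}
Assume that
\begin{equation}\label{start}
\norm{x_m-\xh}\leq R \,,\qquad \E_m^\delta(\xh)\leq\frac{R^2}{4\omega} \,,\qquad C_1\delta N^{3-q}\leq R^{2-q} \,.
\end{equation}
Then the index \eqref{stop} satisfies $k_*\leq N$. If $k_*>m$, then $\norm{x_{k_*}-\xh}\leq2R+\omega M\delta$.
\end{proposition}
\begin{proof}
We may assume $k_*>m$. We show by induction that, for $m\leq n\leq N$ with $n<k_*$,
\begin{equation}\label{induction}
\norm{x_n-\xh}\leq R \,,\qquad
\E_n^\delta(\xh)+\nu\theta^2\sum_{k=m}^{n-1}t_k\leq\frac{R^2}{4\omega}\Big(1+\frac{n-m}{N}\Big) \,.
\end{equation}
Note that the second inequality implies $\norm{w_n-\xh}\leq R$. The case $n=m$ is contained in \eqref{start}.

Suppose that \eqref{induction} holds for some $n<N$ with $n+1<k_*$. Then $\norm{w_n-x_n}\leq2R$. Using $\Delta_n^q\leq R^q+R^{q-2}\Delta_n^2$, $t_n\leq N$ and \eqref{start}, we can bound the last term of \eqref{energy} by
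\begin{equation*}
H\delta N^{2-q}\big(5R^q+R^{q-2}\Delta_n^2\big)\leq\frac{H}{C_1N}\big(5R^2+\Delta_n^2\big)\leq\frac{R^2}{4\omega N}+\frac\gamma2\Delta_n^2 \,.
\end{equation*}
Furthermore, $\Phid(z_n)\leq2\Phid(x_{n+1})+M^2\Delta_n^2/t_n^2$. Since $\eps\leq1/2$ and $t_n\geq M^2/\gamma$, inequality \eqref{admissible} yields
\begin{equation*}
t_n\ell_n(\xh)\leq2\eps t_n\Phid(x_{n+1})+\frac\gamma2\Delta_n^2+\beta t_n\theta^2 \,.
\end{equation*}
We insert both bounds into \eqref{energy}. As $\Phid(x_{n+1})>\theta^2/2$ and $\kappa/2-\eps-\beta=\nu$, we arrive at
\begin{equation*}
\E_{n+1}^\delta(\xh)+\nu t_n\theta^2\leq\E_n^\delta(\xh)+\frac{R^2}{4\omega N} \,.
\end{equation*}
This proves the second part of \eqref{induction} for $n+1$. The first part follows because $x_{n+1}$ is a convex combination of $x_n$ and $w_{n+1}$.

If $k_*>N$, then \eqref{induction} with $n=N$ gives the contradiction
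\begin{equation*}
\frac{R^2}{2\omega}\leq\nu\theta^2\frac{(N-m)^2}{2(\alpha-1)}\leq\nu\theta^2\sum_{k=m}^{N-1}t_k<\frac{R^2}{2\omega} \,.
\end{equation*}
Hence $k_*\leq N$. For $n=k_*-1$, \eqref{induction} implies $\norm{z_n-\xh}\leq R$. Since $\Pi$ is nonexpansive and $\nabla\Phiz(\xh)=0$, we conclude that
\begin{equation*}
\norm{x_{k_*}-\xh}\leq R+\omega\norm{\nabla\Phid(z_n)}\leq R+\omega(LR+M\delta)\leq2R+\omega M\delta \,. \qedhere
\end{equation*}
\end{proof}

This leads to our first main result.

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{ass_main} and~\ref{ass_smooth} hold. There are constants $\tau_0$ and $A$ such that, whenever $\delta>0$ and $\tau_0\lambda(\delta)\leq\theta\leq1$, the rule \eqref{stop} terminates the iteration \eqref{Nesterov} with
\begin{equation*}
k_*\leq A/\theta \,.
\end{equation*}
If such levels $\theta=\theta(\delta)$ tend to zero with $\delta$, then along every sequence $\delta_n\to0$ a subsequence of the stopped iterates converges weakly to an element of $\Sol$. If $\Sol=\{x_*\}$, then $x_{k_*}^\delta\rightharpoonup x_*$.
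\end{theorem}
\begin{proof}
We apply Proposition~\ref{prop_stop} with $\xh=x_*$, $m=k_0$ and $\nu=\kappa/8$. We have
\begin{equation*}
\norm{x_m-x_*}\leq3\rho \,,\qquad \norm{w_m-x_*}\leq3\rho+4\rho t_m \,,\qquad \Phid(x_m)\leq\tfrac12(3\rho M+1)^2 \,.
\end{equation*}
Hence the first two conditions in \eqref{start} hold with a constant $R\geq1$. Set
\begin{equation*}
A:=k_0+1+C_\nu R \,,\qquad \tau_0:=\max\{A,\ C_1A,\ 4(C_0+1)/\kappa\} \,.
\end{equation*}
Then $\theta$ is admissible by Proposition~\ref{prop_adm}, and $N\leq A/\theta$. By \eqref{level_ineq},
\begin{equation*}
C_1\delta N^{3-q}\leq C_1\big(A\lambda(\delta)/\theta\big)^{3-q}\leq C_1A/\tau_0\leq1\leq R^{2-q} \,.
\end{equation*}
Thus $k_*\leq N\leq A/\theta$. Finally, the stopped iterates lie in the weakly compact set $\B{2\rho}$ and satisfy $\Phiz(x_{k_*}^\delta)\leq\frac12(\theta+\delta)^2$. Being convex and continuous, $\Phiz$ is weakly lower semicontinuous there, so every weak cluster point belongs to $\Sol$.
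\end{proof}

\begin{remark}
The value of $\tau_0$ need not be known, since any $\theta(\delta)\to0$ with $\theta(\delta)/\lambda(\delta)\to\infty$ is covered for small $\delta$. In the common case of a Lipschitz continuous derivative, the theorem gives a residual of order $\delta^{2/3}$ after $\LO(\delta^{-2/3})$ steps, compared with the order $\delta^{1/3}$ guaranteed by \eqref{HRrule}.
\end{remark}

\section{Convergence Analysis II}\label{sect_II}

In this section we assume \Pd. Here Theorem~\ref{thm_main} already justifies the discrepancy principle for large $\tau$. We now show that, for small $\delta$, the parameter $\tau$ can be chosen from $d$ and $\alpha$ alone, and that the convergence is strong.

\begin{lemma}\label{lem_tau}
Assume that
\begin{equation}\label{tau}
\tau\geq24\,\frac{\alpha-1}{\alpha-3}\,\frac{d^2}{\ln d} \,,\qquad\text{or that}\qquad d=2 \ \text{ and }\ \tau>2\sqrt{\frac{\alpha-1}{\alpha-3}} \,.
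\end{equation}
Then $\theta=\tau\delta$ is admissible with a margin independent of $\delta>0$ and $\yd$.
\end{lemma}
\begin{proof}
The first case is Proposition~\ref{prop_adm} with $C_0=5$. For $d=2$, write
\begin{equation*}
F(\xh+t(z-\xh))-y=tg_1+t^2g_2 \,,\qquad \psi_\delta(t):=\Phid(\xh+t(z-\xh)) \,.
\end{equation*}
Then $\psi_\delta''=\psi_0''+2\spr{g_2,y-\yd}$. The polynomial $\psi_0''$ has degree at most two, its $t^2$-coefficient is $6\norm{g_2}^2$, and it is nonnegative on $[0,1]$. Since $\int_0^1t(t-\frac23)\,dt=0$ and $\int_0^1t(t-\frac23)^2\,dt=\frac1{36}$, expansion around $t=\frac23$ gives $\int_0^1t\psi_0''(t)\,dt\geq\frac16\norm{g_2}^2$. The left-hand side of \eqref{admissible} therefore equals
\begin{equation*}
\psi_\delta(1)-\psi_\delta'(1)=\psi_\delta(0)-\int_0^1t\psi_\delta''(t)\,dt
\leq\tfrac12\delta^2-\tfrac16\norm{g_2}^2+\delta\norm{g_2}\leq2\delta^2 \,.
\end{equation*}
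Hence we can take $\eps=0$ and $\beta=2/\tau^2<\kappa/2$.
\end{proof}

Next we consider exact data. The first half of the following proof is the argument of \cite{AP}, which we include because our assumptions are local. The second half compares the iterates with reflected points. This idea goes back to Bruck \cite{Bruck} and also underlies the balancing condition of \cite{Kindermann17}.

\begin{proposition}\label{prop_exact}
The iterates $x_k^0$ for exact data converge strongly to some $\xb\in\Sol$, and $\E_k^0(\xb)\to0$.
\end{proposition}
\begin{proof}
For $\delta=0$ we have $\ell_k\leq\Phiz$ on $\B{6\rho}$, so that \eqref{energy} implies
\begin{equation}\label{energy0}
\E_{k+1}^0(u)+\kappa t_k\Phiz(x_{k+1})\leq\E_k^0(u)+t_k\Phiz(u) \,,\qquad u\in\B{2\rho} \,.
\end{equation}
Thus $\E_k^0(x_*)$ converges and $\sum_kt_k\Phiz(x_k)<\infty$. For $k\geq1$, let
\begin{equation*}
V_k:=\frac1{2\omega}\norm{x_k-x_{k-1}}^2 \,,\qquad W_k:=t_{k-1}^2\big(\Phiz(x_k)+V_k\big) \,.
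\end{equation*}
We use \eqref{threepoint} with $v=x_k$, \eqref{twosided}, and $t_k(z_k-x_k)=(t_{k-1}-1)(x_k-x_{k-1})$ to get
\begin{equation*}
W_{k+1}\leq t_k^2\Phiz(x_k)+(t_{k-1}-1)^2V_k\leq W_k+t_k\Phiz(x_k)-t_{k-1}V_k \,.
\end{equation*}
Hence $W_k$ converges and $\sum_kt_{k-1}V_k<\infty$. It follows that $\sum_kW_k/t_{k-1}<\infty$, which forces $W_k\to0$. Consequently,
\begin{equation}\label{littleo}
k^2\Phiz(x_k)\to0 \,,\qquad \norm{w_k-x_k}\to0 \,.
\end{equation}
Since $\E_k^0(x_*)$ converges, the errors $h_k:=x_k-x_*$ satisfy $\norm{h_k}\to D$ for some $D\geq0$.

Now let $u_n:=x_*-h_n/3$, which lies in $\B{2\rho}$ because $\norm{h_n}\leq3\rho$. By convexity, the polynomial $t\mapsto F(x_*+th_n)-y$ is bounded in norm by $\norm{F(x_n)-y}$ on $[0,1]$. As $T_d(5/3)\leq3^d$, inequality \eqref{cheb} gives $\Phiz(u_n)\leq9^d\Phiz(x_n)$. Summing \eqref{energy0} with $u=u_n$ over $m\leq k<n$, we find
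\begin{equation*}
\norm{w_n-u_n}^2\leq\norm{w_m-u_n}^2+2\omega t_m^2\Phiz(x_m)+2\omega\,9^dn^2\Phiz(x_n) \,.
\end{equation*}
By \eqref{littleo}, this means that
\begin{equation*}
\tfrac{16}9D^2\leq D^2+\tfrac23\spr{h_m,h_n}+\tfrac19D^2+o(1) \qquad\text{as } m\to\infty \,,
\end{equation*}
uniformly in $n>m$. Therefore $\spr{h_m,h_n}\geq D^2-o(1)$, and $(h_k)$ is a Cauchy sequence. Both claims now follow from \eqref{littleo}.
\end{proof}

\begin{theorem}\label{thm_poly}
Let Assumption~\ref{ass_main} and \Pd\ hold, and let \eqref{Nesterov} be stopped by the discrepancy principle with $\tau$ as in \eqref{tau}. Then $k_*$ is finite for all sufficiently small $\delta>0$, and
\begin{equation*}
k_*=o(1/\delta) \qquad\text{as } \delta\to0 \,.
\end{equation*}
Along every sequence $\delta_n\to0$, a subsequence of the stopped iterates converges strongly to an element of $\Sol$. If $\Sol$ is a singleton, or if no $x_k^0$ solves \eqref{problem}, then $x_{k_*}^\delta\to\xb$ strongly.
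\end{theorem}
\begin{proof}
Let $\nu$ be the margin from Lemma~\ref{lem_tau} and let $0<R<\tau/(C_1C_\nu)$. By Proposition~\ref{prop_exact}, there is an $m\geq k_0$ with $\norm{x_m^0-\xb}<R$ and $\E_m^0(\xb)<R^2/(4\omega)$. Each iterate is a continuous function of the data, so the first two conditions in \eqref{start} hold with $\xh=\xb$ for small $\delta$. So does the third, since $q=2$ and $\delta N\to C_\nu R/\tau<1/C_1$. Proposition~\ref{prop_stop} now gives
\begin{equation*}
\limsup_{\delta\to0}\delta k_*\leq C_\nu R/\tau \,,
\end{equation*}
as well as $\norm{x_{k_*}^\delta-\xb}\leq2R+\omega M\delta$ whenever $\delta$ is small and $k_*>m$. Since $R$ can be taken arbitrarily small, we have $\delta k_*\to0$, and the stopped iterates converge to $\xb$ along every sequence on which $k_*\to\infty$.

Any other sequence has a subsequence on which $k_*$ equals a fixed $k$. On it, the stopped iterates converge to $x_k^0$, and passing to the limit in \eqref{stop} shows that $x_k^0\in\Sol$. Under either of the two additional hypotheses, this case is impossible or has $x_k^0=\xb$.
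\end{proof}

\section{Sharpness of the Critical Level}\label{sect_sharp}

In this section, we show that \eqref{level} cannot be improved. The reason is that $\Phiz$ only depends on the length of $F(x)-y$. This vector may rotate quickly without affecting convexity, and then a very small perturbation of the data creates a stationary point. We identify $\C$ with the real Hilbert space $\R^2$.

\begin{definition}
Let $0<\xi\leq1$ and fix one of the cases of Assumption~\ref{ass_smooth}. A smooth curve $f:\R\to\C$ with $f(0)=0$ is a \emph{trap at $\xi$ with noise level $\delta$ and depth $r>0$} if the following holds.
\begin{enumerate}
\item On $[-7,7]$, we have $\abs{f'}\leq1$ and $0<(\abs{f}^2)''\leq2$, and $f$ satisfies the chosen smoothness condition with $M=1$.
\item There is an $\eta\in\C$ with
\begin{equation}\label{trap}
\abs{\eta}\leq\delta \,,\qquad \spr{f(\xi)-\eta,f'(\xi)}=0 \,,\qquad \abs{f(\xi)-\eta}=r \,.
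\end{equation}
\end{enumerate}
\end{definition}

The first condition implies that $f(\xi)$ and $f'(\xi)$ are nonzero. We always take $\eta$ to be the orthogonal projection of $f(\xi)$ onto $\R f'(\xi)$. With $Z:=f'(\xi)/f(\xi)$, this gives
\begin{equation}\label{eta}
\abs{\eta}=\abs{f(\xi)}\frac{\abs{\re Z}}{\abs{Z}} \,,\qquad r=\abs{f(\xi)}\frac{\abs{\im Z}}{\abs{Z}} \,.
\end{equation}

For the cases \An\ and \Pd, we need polynomials which are extremal in Lemma~\ref{lem_markov} up to a constant factor. We obtain them by composing a Chebyshev polynomial with a polynomial known from Butterworth's filter \cite{Butterworth}.

\begin{lemma}\label{lem_poly}
There are absolute constants $c_0>0$ and $d_0$ with the following property. For $d\geq d_0$, there is a complex polynomial $p$ of degree at most $d$ such that $p(0)=0$, $(\abs{p}^2)''\geq1$ on $\R$, and
\begin{equation*}
1\leq\abs{p(1)}\leq\sqrt2 \,,\qquad 0<\re\frac{p'(1)}{p(1)}\leq2\leq\frac{c_0d^2}{\ln d}\leq\im\frac{p'(1)}{p(1)} \,.
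\end{equation*}
Moreover, $\abs{p(\zeta)}\leq(4R)^d$ for all $R\geq1$ and all $\zeta\in\C$ with $\abs{\zeta}\leq R$.
\end{lemma}
\begin{proof}
Let $n:=\lceil\log_2(4d^2)\rceil$ and $m:=\lfloor(d-1)/n\rfloor$, which is positive for large $d$. Define
\begin{equation*}
p(t):=t\prod_{j=1}^n\big(\tfrac12T_m(t)-\zeta_j\big) \,,\qquad \zeta_j:=\exp\Big(\frac{i\pi(2j-1)}{2n}\Big) \,.
\end{equation*}
The degree is $nm+1\leq d$. The $\zeta_j$ and their conjugates are the roots of $u^{2n}+1$. Hence, for real $t$,
\begin{equation*}
\abs{p(t)}^2=t^2+Q(t) \,,\qquad Q(t):=4^{-n}t^2T_m(t)^{2n} \,.
\end{equation*}
The polynomial $Q$ has degree at most $2d$ and is bounded by $4^{-n}\leq(2d)^{-4}$ on $[-1,1]$. By Markov's inequality, $\abs{Q'}\leq1$ and $\abs{Q''}\leq1$ there. All zeros of $Q$ lie in $(-1,1)$, and by Rolle's theorem so do those of $Q''$. Thus $Q''>0$ for $\abs{t}\geq1$, and $(\abs{p}^2)''\geq1$ on $\R$. Also,
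\begin{equation*}
\abs{p(1)}^2=1+4^{-n} \,,\qquad \re\frac{p'(1)}{p(1)}=\frac{2+Q'(1)}{2\abs{p(1)}^2}\in(0,2] \,.
\end{equation*}
Using $T_m(1)=1$, $T_m'(1)=m^2$ and $\sum_j\im\zeta_j=1/\sin(\pi/(2n))\geq2n/\pi$, we get
\begin{equation*}
\im\frac{p'(1)}{p(1)}=\frac{m^2}2\sum_{j=1}^n\frac{\im\zeta_j}{\abs{\frac12-\zeta_j}^2}\geq\frac{4nm^2}{9\pi} \,.
\end{equation*}
For large $d$, this is at least an absolute multiple of $d^2/\ln d$. Finally, factoring $T_m$ shows that $\abs{T_m(\zeta)}\leq2^{m-1}(2R)^m$ for $\abs{\zeta}\leq R$. Each of the $n$ factors in the product is thus bounded by $(4R)^m$, which gives the last claim.
\end{proof}

From now on, we assume $d\geq d_0$ in case \Pd. This is no loss, since for bounded $d$ the critical level is of the order of the noise level.

\begin{proposition}\label{prop_trap}
In each case of Assumption~\ref{ass_smooth} and for each $\xi\in(0,1]$, there is a $c(\xi)>0$ such that, for all sufficiently small $\delta>0$, there exists a trap at $\xi$ with noise level $\delta$ and depth at least $c(\xi)\lambda(\delta)$. In case \Pd, one can take $c(\xi)=c_0/5$.
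\end{proposition}
\begin{proof}
In case \Hs, let
\begin{equation}\label{spiral}
f(t):=\sigma te^{iKt} \,,\qquad K:=\delta^{-1/(s+1)} \,,\qquad \sigma:=\frac{K^{-s}}{2(8+s)}=\frac{\lambda(\delta)}{2(8+s)} \,.
\end{equation}
Then $\abs{f}^2=\sigma^2t^2$, and $\abs{f^{(j)}}\leq(7+j)\sigma K^j$ on $[-7,7]$. For $s>1$, the bounds for $j=l$ and $j=l+1$ show that $f^{(l)}$ has H\"older constant at most $2(8+l)\sigma K^s\leq1$. So the first condition on a trap holds. Since $Z=1/\xi+iK$, it follows from \eqref{eta} that $\abs{\eta}\leq\sigma/K\leq\delta$, and that $r\geq\sigma\xi/\sqrt2$ as soon as $K\xi\geq1$.

In the other two cases, we take $p$ from Lemma~\ref{lem_poly} and set
\begin{equation*}
f(t):=\sigma p(t/\xi) \,,\qquad \sigma:=\frac{c_0}3\,\frac{\delta d^2}{\ln d} \,.
\end{equation*}
In case \Pd\ the number $d$ is given, while in case \An\ we choose the largest integer $d$ with $(32/\xi)^d\leq\delta^{-1/2}$. By \eqref{eta}, we have $\abs{\eta}\leq2\sqrt2\,\delta/3\leq\delta$ and $r\geq\sigma/\sqrt2$, which is the required depth in both cases. Furthermore,
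\begin{equation*}
\sup_{\abs{\zeta}\leq8}\abs{f(\zeta)}\leq\sigma(32/\xi)^d\to0 \qquad\text{as } \delta\to0 \,.
\end{equation*}
For small $\delta$, Cauchy's estimates thus give $\abs{f^{(j)}}\leq j!/2$ on $[-7,7]$ for all $j\geq0$. This implies the smoothness condition, as well as $(\abs{f}^2)''\leq2\abs{f'}^2+2\abs{f}\abs{f''}\leq2$.
\end{proof}

Placing one trap in each coordinate of a diagonal operator, we obtain the following

\begin{theorem}\label{thm_fixed}
In cases \Hs\ and \An, let $\theta$ be any positive function with
\begin{equation*}
\liminf_{\delta\to0}\theta(\delta)/\lambda(\delta)=0 \,.
\end{equation*}
In case \Pd, let $\theta(\delta)=\tau\delta$ with $0<\tau<c_0d^2/(5\ln d)$. Then there are a compact operator $F$, an initial guess $x_0$, exact data $y$, and data $y^{\delta_j}$ with $\delta_j\to0$, such that the following holds. Items 1--4 of Assumption~\ref{ass_main} and the chosen case of Assumption~\ref{ass_smooth} are satisfied with $\rho=L=M=1$, the solution is unique, and for all $\alpha>3$ and $\omega>0$ the iterates \eqref{Nesterov} satisfy
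\begin{equation*}
\big\|F(x_k^{\delta_j})-y^{\delta_j}\big\|>\theta(\delta_j) \qquad\text{for all } j\geq1 \,,\ k\geq0 \,.
\end{equation*}
\end{theorem}
\begin{proof}
Let $\xi_j:=2^{-j}$. We choose $\delta_j\leq2^{-j-4}$ and traps $f_j$ at $\xi_j$ whose quantities $\eta_j$ and $r_j$ from \eqref{trap} satisfy
\begin{equation}\label{choice}
2^{-j}\abs{\eta_j}\leq\delta_j \,,\qquad 2^{-j}r_j>\theta(\delta_j) \,.
\end{equation}
In cases \Hs\ and \An, this is done by applying Proposition~\ref{prop_trap} with a small noise level $\delta_j$ for which $\theta(\delta_j)<2^{-j}c(\xi_j)\lambda(\delta_j)$. In case \Pd, we apply it with a small noise level $2^j\delta_j$ and use that $\lambda$ is linear.

Let $\X:=\ell^2(\N;\R)$ and $\Y:=\ell^2(\N;\C)$, both regarded as real spaces, and let $e_j$ denote the unit sequences. For $\norm{x}<7$, define
\begin{equation*}
F(x):=\sum_{j\geq1}2^{-j}f_j(\spr{x,e_j})\,e_j \,,
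\end{equation*}
and set $x_0:=(\xi_j)_{j\geq1}$, $x_*:=0$, $y:=0$ and $y^{\delta_j}:=2^{-j}\eta_je_j$. Note that $\norm{x_0}<1$. Since $\sum_j2^{-j}=1$, the operator $F$ inherits the smoothness bounds of the $f_j$. It is compact, being a uniform limit of continuous bounded maps with finite-dimensional range. The functional
\begin{equation*}
\Phiz(x)=\frac12\sum_{j\geq1}4^{-j}\abs{f_j(\spr{x,e_j})}^2
\end{equation*}
is strictly convex and has a $1$-Lipschitz gradient.

Fix $j$ and consider the hyperplane $\{x:\spr{x,e_j}=\xi_j\}$, which contains $x_0$. By \eqref{trap}, the gradient of $\Phi^{\delta_j}$ is orthogonal to $e_j$ at each of its points in $\D(F)$. The extrapolation step preserves the hyperplane, and so does $\Pi$, which moves points along rays from $x_0$. Hence all iterates stay in it. The $j$-th component of their residual has modulus $2^{-j}r_j$, and the claim follows from \eqref{choice}.
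\end{proof}

Taking $\theta(\delta)=\delta\ln(1/\delta)$ in case \An, we get a single analytic operator for which the discrepancy principle fails for \emph{every} $\tau$. Thus the convexity of the noisy functionals in \cite[Theorem~3.2]{HR} cannot be replaced by that of $\Phiz$. In case \Hs, the functional $\Phiz$ constructed above even coincides with the residual functional of a compact linear operator.

\begin{remark}
The noise can create true local minima. For the curve \eqref{spiral} and the datum $2\sigma/K\leq\delta$, the noisy residual functional has the derivative
\begin{equation*}
\sigma^2\Big(t(1+2\sin Kt)-\frac2K\cos Kt\Big) \,.
\end{equation*}
For $t>0$, this is negative where $\sin Kt=-1$ and positive where $\sin Kt=1$. For small $\delta$, there are thus at least a constant multiple of $K$ local minima in $[\frac12,1]$, all with residual of order $\lambda(\delta)$.
\end{remark}

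One might hope that a different algorithm can do better. By a \emph{first-order method}, we mean any deterministic rule producing points $u_1,u_2,\ldots\in\X$, where $u_{n+1}$ may depend on $x_0$, $\delta$, $\yd$, the constants in our assumptions, the values $F(u_1),\dots,F(u_n)$, and the full operators $F'(u_1),\dots,F'(u_n)$. This includes the Levenberg--Marquardt and the iteratively regularized Gauss--Newton method. The next proof uses the resisting oracle technique of \cite{NY}.

\begin{theorem}\label{thm_all}
Fix a case of Assumption~\ref{ass_smooth}, and let $\X=\ell^2$, $\Y=\X\times\R$, $x_0=0$ and $\yd=0$. There is a $c>0$, independent of $d$, such that the following holds for all sufficiently small $\delta>0$. For every first-order method and every $n\in\N$, there are $F:\X\to\Y$ and $y$ which satisfy items 1--4 of Assumption~\ref{ass_main} and the chosen smoothness condition with $\rho=L=M=1$, and for which
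\begin{equation*}
\norm{F(u_k)-\yd}\geq c\,\lambda(\delta) \quad\text{and}\quad \norm{u_k-x_*}\geq\norm{x_0-x_*}=1 \,,\qquad 1\leq k\leq n \,.
\end{equation*}
\end{theorem}
\begin{proof}
Let $f$ be a trap at $\xi=1$ with noise level $\delta$ and depth $r\geq c(1)\lambda(\delta)$, and let $a:=\abs{f'(1)}\in(0,1]$. Run the method on the affine operator $G(x):=(ax,r)$, and choose a unit vector $v$ orthogonal to the resulting points $u_1,\dots,u_n$. By \eqref{trap}, there is a real-linear isometry $U:\C\to\Y$ with
\begin{equation*}
Uf'(1)=(-av,0) \,,\qquad U(f(1)-\eta)=(0,r) \,.
\end{equation*}
Writing $x^\perp:=x-\spr{x,v}v$, we define
\begin{equation*}
F(x):=(ax^\perp,0)+U\big(f(1-\spr{x,v})-\eta\big) \,,\qquad x_*:=v \,,\qquad y:=F(v)=-U\eta \,.
\end{equation*}
Then $\norm{y-\yd}\leq\delta$. The two summands of $F$ take values in orthogonal subspaces, so that
\begin{equation*}
\Phiz(x)=\tfrac12a^2\norm{x^\perp}^2+\tfrac12\abs{f(1-\spr{x,v})}^2 \,.
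\end{equation*}
On $\B{6}$ we have $\abs{1-\spr{x,v}}\leq7$. Hence $\Phiz$ is convex with $1$-Lipschitz gradient there, $\norm{F'}\leq1$, and $F$ inherits the remaining smoothness bounds from $f$.

At every point orthogonal to $v$, we have $F=G$ and $F'=G'$. By induction, the method therefore produces the same points $u_1,\dots,u_n$ for $F$ as for $G$. They satisfy $\norm{F(u_k)}=\norm{G(u_k)}\geq r$ and $\norm{u_k-v}\geq1$.
\end{proof}

By Theorems~\ref{thm_main} and~\ref{thm_all}, the worst-case number of evaluations needed to reach the level $\theta$ is $\LO(1/\theta)$ for $\tau_0\lambda(\delta)\leq\theta\leq1$ and infinite for $\theta<c\lambda(\delta)$. We make no claim about randomized methods or methods using higher derivatives.

\section{Example Problems}\label{sect_ex}

Finally, we revisit two quadratic operators from \cite{HR}. For both, the tangential cone condition and the convexity of $\Phid$ fail, while Theorem~\ref{thm_poly} applies.

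\subsection{Example 1 - Auto-Convolution Operator}

Let $\X=\Y$ be the space of even, $1$-periodic functions in $L^2(0,1)$, with orthonormal basis $e_0=1$ and $e_j=\sqrt2\cos(2\pi j\,\cdot)$, $j\geq1$. The periodic auto-convolution operator is
\begin{equation*}
F(x)=x\ast x=\sum_{j\geq0}a_j\spr{x,e_j}^2e_j \,,\qquad a_0=1 \,,\quad a_j=1/\sqrt2 \ \ (j\geq1) \,.
\end{equation*}
Let $x_*$ be a trigonometric polynomial whose nonzero coefficients have modulus at least $17\rho$, and let $\norm{x_0-x_*}\leq\rho$. The Hessian of $\Phiz$ is diagonal, with entries
\begin{equation*}
2a_j^2\big(3\spr{x,e_j}^2-\spr{x_*,e_j}^2\big) \,.
\end{equation*}
These are nonnegative on $\B{6\rho}$, since there $\abs{\spr{x,e_j}}\geq\frac{10}{17}\abs{\spr{x_*,e_j}}$. Thus $\Phiz$ is convex on this ball.

Now pick $j$ with $\spr{x_*,e_j}=0$. Then $F'(x_*)e_j=0$ and $F(x_*+te_j)-y=a_jt^2e_j$, so \eqref{tcc} fails in every neighbourhood of $x_*$. For $\yd=y+\delta e_j$, we get
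\begin{equation*}
\Phid(x_*+te_j)=\tfrac12(a_jt^2-\delta)^2 \,,
\end{equation*}
which is not convex near $t=0$. In particular, the convexity of $\Phid$ for $\delta>0$ asserted in \cite[Proposition~5.2]{HR} does not hold for all data, because convexity on the full space would pass to the subspace of even functions. Nevertheless, Theorem~\ref{thm_poly} shows that in our setting the discrepancy principle with $\tau>2\sqrt{(\alpha-1)/(\alpha-3)}$ stops after $o(1/\delta)$ steps. Since $\Sol=\{x_*\}$, the stopped iterates converge to $x_*$ in $L^2(0,1)$.

\subsection{Example 2 - Hammerstein Operator}

Let $F:H^1(0,1)\to L^2(0,1)$ be given by $F(x)(u):=\int_0^ux(t)^2\,dt$, and let $x_*=0$ and $\rho\geq\norm{x_0}$. As noted in \cite{HR}, the functional $\Phiz$ is globally convex. Indeed, $x\mapsto F(x)(u)$ is convex and nonnegative for every $u$. Since $F'(0)=0$, condition \eqref{tcc} fails. For the constant function $\yd=\delta$, the second derivative of $\Phid$ at $0$ in a direction $h\neq0$ equals $-2\spr{\yd,F(h)}<0$, so $\Phid$ is not convex near the solution. Theorem~\ref{thm_poly} again applies with the same $\tau$ and yields $x_{k_*}^\delta\to0$ in $H^1(0,1)$.

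{\footnotesize
\begin{thebibliography}{99}

\bibitem{ACPR}
H.~Attouch, Z.~Chbani, J.~Peypouquet, and P.~Redont.
Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity.
\emph{Math. Program.}, 168:123--175, 2018.

\bibitem{AP}
H.~Attouch and J.~Peypouquet.
The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$.
\emph{SIAM J. Optim.}, 26(3):1824--1834, 2016.

\bibitem{BBGM}
S.~Bartz, H.~H. Bauschke, Y.~Gao, and W.~M. Moursi.
Strong convergence of FISTA for affinely constrained convex quadratic minimization.
arXiv:2604.01636, 2026.

\bibitem{BT}
H.~H. Bauschke and T.~T. Tung.
FISTA converges only weakly.
arXiv:2612.10287, 2026.

\bibitem{BE}
P.~Borwein and T.~Erd\'elyi.
\emph{Polynomials and Polynomial Inequalities}.
Springer, 1995.

\bibitem{Bruck}
R.~E. Bruck.
Asymptotic convergence of nonlinear contraction semigroups in Hilbert space.
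\emph{J. Funct. Anal.}, 18:15--26, 1975.

\bibitem{Butterworth}
S.~Butterworth.
On the theory of filter amplifiers.
\emph{Experimental Wireless and the Wireless Engineer}, 7:536--541, 1930.

\bibitem{dAspremont}
A.~d'Aspremont.
Smooth optimization with approximate gradient.
\emph{SIAM J. Optim.}, 19(3):1171--1183, 2008.

\bibitem{DGN}
O.~Devolder, F.~Glineur, and Y.~Nesterov.
First-order methods of smooth convex optimization with inexact oracle.
\emph{Math. Program.}, 146:37--75, 2014.

\bibitem{HNS}
M.~Hanke, A.~Neubauer, and O.~Scherzer.
A convergence analysis of the Landweber iteration for nonlinear ill-posed problems.
\emph{Numer. Math.}, 72(1):21--37, 1995.

\bibitem{HSS}
O.~Hinder, A.~Sidford, and N.~S. Sohoni.
Near-optimal methods for minimizing star-convex functions and beyond.
arXiv:1906.11985, 2019.

\bibitem{HR17}
S.~Hubmer and R.~Ramlau.
Convergence analysis of a two-point gradient method for nonlinear ill-posed problems.
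\emph{Inverse Problems}, 33(9):095004, 2017.

\bibitem{HR}
S.~Hubmer and R.~Ramlau.
Nesterov's accelerated gradient method for nonlinear ill-posed problems with a locally convex residual functional.
\emph{Inverse Problems}, 34(9):095003, 2018. Numbering as in arXiv:1803.01757.

\bibitem{Kindermann17}
S.~Kindermann.
Convergence of the gradient method for ill-posed problems.
\emph{Inverse Probl. Imaging}, 11(4):703--720, 2017.

\bibitem{Kindermann21}
S.~Kindermann.
Optimal-order convergence of Nesterov acceleration for linear ill-posed problems.
\emph{Inverse Problems}, 37(6):065002, 2021.

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{Nesterov}
Y.~Nesterov.
A method of solving a convex programming problem with convergence rate $O(1/k^2)$.
\emph{Soviet Math. Dokl.}, 27(2):372--376, 1983.

\bibitem{Neubauer}
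A.~Neubauer.
On Nesterov acceleration for Landweber iteration of linear ill-posed problems.
\emph{J. Inverse Ill-Posed Probl.}, 25(3):381--390, 2017.

\bibitem{Trefethen}
L.~N. Trefethen.
\emph{Approximation Theory and Approximation Practice}.
SIAM, 2013.

\end{thebibliography}
}

\end{document}
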